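# A SHORT PROOF OF THE KL GUARANTEE FOR MASKED DIFFUSION SAMPLING WITH PARTITION PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion sampler can save sequential model evaluations by splitting the masked coordinates into small blocks and running the blocks in parallel. Anonymous (2026) recently bounded the KL error of such a sampler by an initialization term, a score term, and a cross-block information term, using the calculus of continuous-time Markov chains. We give a short elementary proof of that theorem under the same assumptions. It covers arbitrary targets, unnormalized scores, and partitions that depend on the revealed tokens. We write down the joint density of the tokens and their reveal times, telescope a logarithm, and bound the resulting terms by one inclusion of events. Beyond basic probability, the only fact used without proof is that marginalization does not increase KL divergence.

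## 1 INTRODUCTION

Masked diffusion models generate a discrete sequence by gradually replacing mask symbols with tokens (Austin et al., 2021; Campbell et al., 2022). Revealing one token per model evaluation is exact when the scores are exact, but takes $d$ sequential evaluations for a sequence of length $d$. Revealing many tokens at once is faster, but ignores their dependence. Anonymous (2026) interpolates between the two with a predicted partition, whose blocks run in parallel and reveal their own tokens one at a time. Theorem 1 of that paper bounds the error and query cost of this sampler. Its proof, the only one known to us, extends the continuous-time Markov chain (CTMC) analysis of Dmitriev et al. (2026).

More direct arguments exist for samplers that draw each batch of tokens independently from normalized predictors. Comparing the joint laws of the output and the reveal schedule separates learning error from factorization error (Ben-Hamu et al., 2025; Lavenant & Zanella, 2025). For schedules independent of the tokens, the factorization error is now understood precisely (Lavenant & Zanella, 2025; Chen et al., 2026; Secchi & Zanella, 2026; Wainwright, 2026). These results do not give the partition theorem. There, unnormalized scores distort the reveal times, and each block sees a token-dependent context whose law is not the one in the assumptions. This leads to the following question:

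*Can the guarantee for adaptive partitions also be read directly from a likelihood ratio?*

We show that it can. The proof has three parts.

1. **An explicit likelihood ratio.** The output and its reveal times have a density with one factor per coordinate. This bounds the KL error by a sum of $d$ costs, including those of the initialization and the last interval (Lemma 1).
2. **One comparison for adaptive contexts.** The reveal times that produce a given context do not depend on its hidden tokens, and they lie in a product of intervals. This identifies the posterior of the context and bounds its probability (Lemma 2).
3. **A telescoping sum.** Each cost splits into a score term and one term for each token that the block failed to see. Lemma 2 bounds both kinds, and Theorem 1 follows by integration.

Sections 2 and 3 restate the setting and the theorem. Appendix A contains the entire proof.

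## 2 Masked Diffusion and Predicted Partitions

The definitions and assumptions in this section are those of Anonymous (2026).

### 2.1 Masked diffusion

**Notation.** Let $\mathcal V=[S]$ with $S\ge2$, and let $X\sim q_{\rm data}$ have an arbitrary law on $\mathcal V^d$. A *state* is an element $y$ of $(\mathcal V\cup\{\texttt{MASK}\})^d$. Its masked and visible coordinates form the sets $M(y)$ and $U(y)$. The state $y\odot_i a$ is $y$ with coordinate $i$ set to $a$. We write $y\preceq x$ if $x$ agrees with $y$ on $U(y)$, and call $y$ *supported* if $\mathbb P(X\succeq y)>0$. For supported $y$ and distinct $i,j\in M(y)$, put
$$
\pi_i(a\mid y)=\mathbb P(X^i=a\mid X\succeq y),
$$
and let $I_{ij}(y)$ be the mutual information of $X^i$ and $X^j$ given the event $X\succeq y$.

**Masking marginals and scores.** Fix $T>0$. For every real $t<T$, set
$$
\alpha(t)=e^{t-T},\qquad \lambda(t)=\frac{\alpha(t)}{1-\alpha(t)}=\frac1{e^{T-t}-1}.
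$$
At reverse time $t$, each coordinate of $X$ is visible independently with probability $\alpha(t)$. The resulting law and its score are
$$
\begin{aligned}
q_{T-t}(y)&=\alpha(t)^{|U(y)|}(1-\alpha(t))^{|M(y)|}\,\mathbb P(X\succeq y),\\
s_{T-t}(y\odot_i a,y)&=\frac{q_{T-t}(y\odot_i a)}{q_{T-t}(y)}=\lambda(t)\,\pi_i(a\mid y).
\end{aligned}\tag{1}
$$

### 2.2 Assumptions: Scores and Partitions

**Score error.** Fix a grid $0=t_0<\dots<t_N=T$, and write $h_k=t_{k+1}-t_k$ and $\tau_k=T-t_k$. The estimate $\widehat s$ is finite and nonnegative, and $\sum_a\widehat s_\tau(y\odot_i a,y)>0$ whenever $i\in M(y)$. Let $\mathfrak d(u,v)=v-u+u\log(u/v)\ge0$, where $\mathfrak d(0,v)=v$, and $\mathfrak d(u,0)=\infty$ for $u>0$.

**Assumption 2.1 (Score entropy).** The losses
$$
\mathcal L_k=\mathbb E_{y\sim q_{\tau_k}}\sum_{i\in M(y)}\sum_{a\in\mathcal V}\mathfrak d\big(s_{\tau_k}(y\odot_i a,y),\ \widehat s_{\tau_k}(y\odot_i a,y)\big)
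$$
satisfy $\sum_{k=0}^{N-1}h_k\mathcal L_k\le\varepsilon_{\rm score}<\infty$.

**Partition oracle.** For each $t\in[0,T)$ and state $y$, a deterministic measurable oracle returns a partition $\widehat{\mathcal P}_t(y)$ of $M(y)$. It may use the estimated scores at $y$. Let $\widehat B_t(i,y)$ be the block containing $i$. The cross-block information rate is
$$
\Gamma_{\rm part}(t)=\lambda(t)^2\,\mathbb E_{y\sim q_{T-t}}\sum_{i\in M(y)}\ \sum_{j\in M(y)\setminus\widehat B_t(i,y)}I_{ij}(y).\tag{2}
$$

**Assumption 2.2 (Sound oracle).** There are a measurable $r:[0,T)\to[d]$ and an integrable $\varepsilon_{\rm part}:[0,T)\to[0,\infty)$ with the following properties.

1. *Size.* Every block of $\widehat{\mathcal P}_t(y)$ has at most $r(t)$ elements.
2. *Information.* $\Gamma_{\rm part}\le\varepsilon_{\rm part}$ almost everywhere.
3. *Refinement.* If $t\le t'$ and $y\preceq y'$, every block of $\widehat{\mathcal P}_{t'}(y')$ lies in a block of $\widehat{\mathcal P}_t(y)$.

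## 3 The Partition Sampler and Its Guarantee

### 3.1 Algorithm

In round $k$, each block runs an internal clock up to
$$
\Delta_k=\frac1{\lambda(t_k)}\int_{t_k}^{t_{k+1}}\lambda(t)\,dt=(e^{\tau_k}-1)\log\frac{1-e^{-\tau_k}}{1-e^{-\tau_{k+1}}}.\tag{3}
$$
In particular, $\Delta_{N-1}=\infty$.

**Algorithm 1 (Anonymous, 2026).** Draw the coordinates of $z$ independently, each equal to $\texttt{MASK}$ with probability $1-e^{-T}$ and otherwise uniform on $\mathcal V$. For $k=0,\dots,N-1$, as long as $z$ contains a mask:

1. Query $\widehat s_{\tau_k}$ at $z$, and obtain $\widehat{\mathcal P}_{t_k}(z)$.
2. For each block $B$, independently and in parallel, start from $y=z$ and $u=0$. Repeat the following while $B\cap M(y)\ne\varnothing$.
   - Let $\Lambda=\sum_{i\in B\cap M(y)}\sum_a\widehat s_{\tau_k}(y\odot_i a,y)$. Add a fresh $\mathrm{Exp}(\Lambda)$ variable to $u$, and stop this block if $u\ge\Delta_k$.
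   - Choose $(i,a)\in(B\cap M(y))\times\mathcal V$ with probability $\widehat s_{\tau_k}(y\odot_i a,y)/\Lambda$, and replace $y$ by $y\odot_i a$.
   - If $B$ still contains a mask, query $\widehat s_{\tau_k}$ at $y$.
3. Once all blocks have stopped, copy each block's coordinates from its own $y$ into $z$.

Return $z$.

### 3.2 Theoretical Guarantee

**Theorem 1 (Accuracy and complexity; Anonymous, 2026).** *Let Assumptions 2.1 and 2.2 hold, and let $r(t_k)h_k\le1$ for all $k$. Almost surely, Algorithm 1 halts with an output in $\mathcal V^d$. The law $p_{\rm alg}$ of this output obeys*
$$
\mathrm{KL}(q_{\rm data}\|p_{\rm alg})\le de^{-T}\log S+(e-1)\,\varepsilon_{\rm score}+(e-1)\sum_{k=0}^{N-1}h_k\int_{t_k}^{t_{k+1}}\varepsilon_{\rm part}(t)\,dt.\tag{4}
$$
*A run makes at most $N$ oracle queries and $N+d$ score queries, and its parallel score-query depth is at most $\sum_{k=0}^{N-1}r(t_k)$.*

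The original theorem is stated up to an absolute constant, and its proof gives $e$ in place of $e-1$. The difference comes only from integrating an exponential exactly. The contribution here is the proof.

**Remark 1 (Comparison with the original proof).** The table shows what replaces each step. Numbers in the middle column refer to Anonymous (2026), and none of those results is used here.

| Task | Original proof | This proof |
|---|---|---|
| Compare sampler and target | CTMC representation, KL chain rule and KL derivative bound (Lemmas 2, 3, 6, 7), then a limit at time $T$ | Ratio of two explicit densities |
| Separate the errors | Three-term Bregman identity, with a projection to cancel the cross term (Lemma 9) | Telescoping logarithm with no cross term |
| Obtain pairwise information | Itô's formula for a conditioned jump process (Lemmas 4, 11) | Posterior mean of one term in the same sum |
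| Handle adaptive blocks | Sum over predecessor states (Lemma 8) and a separate posterior calculation | Inclusion in a product of intervals |

**Remark 2 (Origin of the ingredients).** The time change, the hybrid states $Y_i(s,t)$, the enclosing block $R$, and the factor $e^{(r-1)(t-s)}$ used in Appendix A come from Anonymous (2026, Lemmas 6 and 8). Lemma 2 below is a joint form of their distribution comparison and posterior identity, with a shorter proof. Independent reveal times and the chain rule in reveal order are standard (see Hoogeboom et al., 2022; Wainwright, 2026). Adjoining the schedule to the output follows Ben-Hamu et al. (2025) and Lavenant & Zanella (2025). The density (7), which we derive directly, is an instance of the classical likelihood of a marked point process (Jacod, 1975).

## 4 Conclusion and Future Work

The guarantee for sampling with predicted partitions follows from a likelihood ratio, a telescoping sum, and one comparison lemma. The refinement assumption enters only through the two inclusions in (9). An extension to oracles that may merge blocks, a question raised by Anonymous (2026), would therefore need a substitute for Lemma 2 alone.

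## AI USE STATEMENT

This paper, including its proof, was written by an AI model. The proof has not been formally verified.

## A FULL PROOF OF THEOREM 1

Write $r_k=r(t_k)$ and $\mu_{k,i}(a\mid y)=\widehat s_{\tau_k}(y\odot_i a,y)/\lambda(t_k)$. For a nonnegative vector $m$ indexed by $\mathcal V$, let $|m|=\sum_a m(a)$.

A *record* $(x,\sigma)\in\mathcal V^d\times(-\infty,T)^d$ lists the tokens and their reveal times. Given a record, let $W_t$ be the state that shows $x^l$ exactly when $\sigma_l<t$. For $t_k\le s\le t<t_{k+1}$ and $t\le\sigma_i$, define
$$
B_{k,i}=\widehat B_{t_k}(i,W_{t_k}),\qquad
Y_i(s,t)=\begin{cases}W_t&\text{on }B_{k,i},\\ W_s&\text{off }B_{k,i}.\end{cases}
$$
Thus $Y_i(t_k,t)$ is what the block of $i$ sees at time $t$, whereas $Y_i(t,t)=W_t$. For $t\le\sigma_i$, put
$$
m_{i,t}(a)=\begin{cases}1/S,&t<0,\\ \mu_{k,i}(a\mid Y_i(t_k,t)),&t\in[t_k,t_{k+1}).\end{cases}
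$$
This vector is the same for all values of $\sigma_i\ge t$.

All expectations refer to the *reference record* $(X,\sigma)$. Here $X\sim q_{\rm data}$, and the $\sigma_i$ are independent of $X$ and of each other, with $\mathbb P(\sigma_i<t)=\alpha(t)$. Their common density is also $\alpha$, and
$$
\alpha(t)=\lambda(t)(1-\alpha(t)),\qquad 1-\alpha(t)=\exp\Big(-\int_{-\infty}^t\lambda\Big).\tag{5}
$$

If $q_{\rm data}(x)>0$, $y\preceq x$ and $i\in M(y)$, then $q_{\tau_k}(y)$ and $\pi_i(x^i\mid y)$ are positive. Since $\mathcal L_k<\infty$, so is $\mu_{k,i}(x^i\mid y)$. There are finitely many states and rounds, so the logarithms of $\pi$, $\mu$ and $m$ below are almost surely bounded.

### A.1 The Likelihood Ratio

**Lemma 1 (One cost per coordinate).** *Almost surely, Algorithm 1 halts with an output in $\mathcal V^d$. Moreover,*
$$
\mathrm{KL}(q_{\rm data}\|p_{\rm alg})\le\sum_{i=1}^d\mathbb E\,c_i,\qquad
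c_i=\log\frac{\pi_i(X^i\mid W_{\sigma_i})}{m_{i,\sigma_i}(X^i)}+|m_{i,\sigma_i}|-1.\tag{6}
$$

*Proof.* Every pass through the inner loop reveals a coordinate or stops its block. In the last round, $\Lambda>0$ and $\Delta_{N-1}=\infty$, so all remaining coordinates are revealed.

We attach a record to a run, with $x$ the output. A coordinate revealed in round $k$ at internal time $u$ receives the time $t$ given by $\int_{t_k}^t\lambda=\lambda(t_k)u$. By (3), this maps $[0,\Delta_k)$ onto $[t_k,t_{k+1})$. A coordinate visible at initialization receives an independent time with density $\alpha(t)/\alpha(0)$ on $(-\infty,0)$. Round $k$ then starts from $W_{t_k}$, and while $i$ is masked its block has working state $Y_i(t_k,t)$.

Within a block, waiting for an internal time $\xi$ and then choosing $(i,a)$ has density $\widehat s_{\tau_k}(y\odot_i a,y)e^{-\Lambda\xi}$. Revealing nothing during a remaining time $\xi$ has probability $e^{-\Lambda\xi}$. Multiply these factors and substitute $du=\lambda(t)\,dt/\lambda(t_k)$. The reveal of $i$ contributes $\lambda(\sigma_i)m_{i,\sigma_i}(x^i)$. Since $\Lambda$ is a sum over masked coordinates, each $i$ also contributes $\exp(-\int\lambda(t)|m_{i,t}|\,dt)$, with the integral over the part of the round in which $i$ is masked.

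Initialization contributes $\alpha(\sigma_i)/S$ for a visible coordinate and $1-\alpha(0)$ for a masked one. By (5), these are factors of the same form on $(-\infty,0)$. Multiplying over blocks and rounds, the record of the run has density
$$
p(x,\sigma)=\prod_{i=1}^d\lambda(\sigma_i)\,m_{i,\sigma_i}(x^i)\exp\Big(-\int_{-\infty}^{\sigma_i}\lambda(t)|m_{i,t}|\,dt\Big).\tag{7}
$$
By (5) and the product rule in order of increasing $\sigma_i$, the reference record has, on its support, the density
$$
q(x,\sigma)=q_{\rm data}(x)\prod_{i=1}^d\alpha(\sigma_i)=\prod_{i=1}^d\lambda(\sigma_i)\,\pi_i(x^i\mid W_{\sigma_i})\exp\Big(-\int_{-\infty}^{\sigma_i}\lambda(t)\,dt\Big).
$$
Marginalization does not increase KL divergence. With $f_i(t)=|m_{i,t}|-1$, we therefore have
$$
\mathrm{KL}(q_{\rm data}\|p_{\rm alg})\le\mathbb E\log\frac{q(X,\sigma)}{p(X,\sigma)}
=\sum_{i=1}^d\mathbb E\Big[\log\frac{\pi_i(X^i\mid W_{\sigma_i})}{m_{i,\sigma_i}(X^i)}+\int_{-\infty}^{\sigma_i}\lambda f_i\Big].
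$$
Extend $f_i$ to all $t<T$ by keeping coordinate $i$ masked. It is then a bounded function determined by $X$ and $(\sigma_l)_{l\ne i}$. Averaging over $\sigma_i$ alone, Fubini's theorem and (5) give
$$
\mathbb E_{\sigma_i}\int_{-\infty}^{\sigma_i}\lambda f_i=\int_{-\infty}^T(1-\alpha)\lambda f_i=\int_{-\infty}^T\alpha f_i=\mathbb E_{\sigma_i}f_i(\sigma_i).
$$
This proves (6). □

### A.2 Comparison with the Masking Marginal

The costs involve hybrid states, whereas the assumptions concern the laws $q_{T-s}$. The next lemma passes from one to the other.

**Lemma 2 (Adaptive contexts).** *Fix $t_k\le s\le t<t_{k+1}$. Let $J=\{i\}$, or $J=\{i,j\}$ with $j\ne i$. Write $\mathbb E'$ for expectation with $\sigma_i$ fixed at $t$ and, in the second case, $\sigma_j$ fixed at $s$. Let $\varphi(x,y)$ be a real function, defined when $q_{\rm data}(x)>0$, $y\preceq x$ and $J\subseteq M(y)$, whose posterior mean*
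$$
\overline\varphi(y)=\mathbb E[\varphi(X,y)\mid X\succeq y]
$$
*is nonnegative. Then*
$$
\mathbb E'\big[\varphi(X,Y_i(s,t));\ B_{k,i}\cap J=\{i\}\big]\le\frac{e^{(r_k-1)(t-s)}}{(1-\alpha(s))^{|J|}}\sum_{y\in\mathcal Y}q_{T-s}(y)\,\overline\varphi(y),
$$
*where $\mathcal Y$ is the set of supported $y$ with $J\subseteq M(y)$ and $\widehat B_s(i,y)\cap J=\{i\}$.*

*Proof.* On the event $B_{k,i}\cap J=\{i\}$, all of $J$ is masked in $Y_i(s,t)$. Fix a supported $y$ with $J\subseteq M(y)$, and a completion $x\in\mathcal V^d$ of $y$. Let $A_y$ be the set of times $(\sigma_l)_{l\notin J}$ for which the record $(x,\sigma)$ has $Y_i(s,t)=y$ and $B_{k,i}\cap J=\{i\}$.

On $A_y$ we have $W_{t_k}\preceq y$. Replacing $x$ by another completion of $y$ therefore preserves $W_{t_k}$, hence $B_{k,i}$, hence $Y_i(s,t)$. So $A_y$ does not depend on the completion. Since $X$ and $\sigma$ are independent, the expectation in the lemma equals
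$$
\sum_y\mathbb P(A_y)\,\mathbb P(X\succeq y)\,\overline\varphi(y).\tag{8}
$$

On $A_y$, refinement along $\texttt{MASK}^d\preceq W_{t_k}\preceq y$ gives
$$
\widehat B_s(i,y)\ \subseteq\ B_{k,i}\ \subseteq\ R:=\widehat B_{t_k}(i,\texttt{MASK}^d).\tag{9}
$$
By the first inclusion, $A_y$ is empty unless $y\in\mathcal Y$. By the second, every point of $A_y$ satisfies
$$
\sigma_l\ge s\ \text{ for } l\in M(y)\setminus J,\qquad
\sigma_l<s\ \text{ for } l\in U(y)\setminus R,\qquad
\sigma_l<t\ \text{ for } l\in U(y)\cap R.
$$
The set $R$ is deterministic, so these conditions are independent. Also $\alpha(t)=e^{t-s}\alpha(s)$, and $|U(y)\cap R|\le r_k-1$ because $i\in R$ is masked. Hence
$$
\mathbb P(A_y)\le(1-\alpha(s))^{|M(y)|-|J|}\,\alpha(s)^{|U(y)|}\,e^{(r_k-1)(t-s)}.
$$
Insert this in (8), and use $\overline\varphi\ge0$ and (1). □

### A.3 Proof of Theorem 1

**Complexity.** Termination is part of Lemma 1. Each round makes at most one oracle query and one shared score query. Every other score query follows a reveal, so there are at most $d$ of them in the whole run. A block $B$ makes at most $|B|-1$ such queries, so round $k$ has depth at most $r_k$.

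**Correctness.** We bound the sum in (6). The event $\sigma_i<0$ has probability $e^{-T}$, and on it $c_i=\log\big(S\,\pi_i(X^i\mid W_{\sigma_i})\big)\le\log S$. These events contribute at most $de^{-T}\log S$ in total.

Now suppose $\sigma_i\in[t_k,t_{k+1})$, and define
$$
\ell_{k,i}(x,y)=\log\frac{\pi_i(x^i\mid y)}{\mu_{k,i}(x^i\mid y)}+|\mu_{k,i}(\cdot\mid y)|-1,\qquad
g_{ij}(x,y)=\log\frac{\pi_i(x^i\mid y\odot_jx^j)}{\pi_i(x^i\mid y)}.
$$
As $s$ increases from $t_k$ to $\sigma_i$, the state $Y_i(s,\sigma_i)$ moves from $Y_i(t_k,\sigma_i)$ to $W_{\sigma_i}$. It gains the token $X^j$, for $j\notin B_{k,i}$, as $s$ passes $\sigma_j$. The times are almost surely distinct, so telescoping $\log\pi_i(X^i\mid\cdot)$ gives
$$
c_i=\ell_{k,i}\big(X,Y_i(t_k,\sigma_i)\big)+\sum_{j\notin B_{k,i}:\ t_k\le\sigma_j<\sigma_i}g_{ij}\big(X,Y_i(\sigma_j,\sigma_i)\big).\tag{10}
$$
By the definitions of $\mathfrak d$ and of mutual information, the posterior means are
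$$
\overline\ell_{k,i}(y)=\sum_a\mathfrak d\big(\pi_i(a\mid y),\mu_{k,i}(a\mid y)\big)\ge0,\qquad \overline g_{ij}(y)=I_{ij}(y)\ge0.
$$

*Score terms.* Condition on $\sigma_i=t$, whose density is $\alpha(t_k)e^{t-t_k}$, and apply Lemma 2 with $J=\{i\}$ and $s=t_k$. Summed over $i$, the expected contribution of the $\ell$-terms in round $k$ is at most
$$
\int_{t_k}^{t_{k+1}}e^{r_k(t-t_k)}\,dt\ \cdot\ \lambda(t_k)\,\mathbb E_{y\sim q_{\tau_k}}\sum_{i\in M(y)}\overline\ell_{k,i}(y)
=\mathcal L_k\int_{t_k}^{t_{k+1}}e^{r_k(t-t_k)}\,dt.\tag{11}
$$
The equality uses (1) and $c\,\mathfrak d(u,v)=\mathfrak d(cu,cv)$ for $c>0$.

*Information terms.* Condition on $(\sigma_j,\sigma_i)=(s,t)$, whose density is $\alpha(s)^2e^{t-s}$, and apply Lemma 2 with $J=\{i,j\}$. Sum over ordered pairs $i\ne j$. By (2), the expected contribution of the $g$-terms in round $k$ is at most
$$
\int_{t_k}^{t_{k+1}}\Gamma_{\rm part}(s)\int_s^{t_{k+1}}e^{r_k(t-s)}\,dt\,ds.\tag{12}
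$$

Each integral in $t$ in (11) and (12) is at most $(e^{r_kh_k}-1)/r_k$. This is at most $(e-1)h_k$, by convexity and $r_kh_k\le1$. Therefore
$$
\mathrm{KL}(q_{\rm data}\|p_{\rm alg})\le de^{-T}\log S+(e-1)\sum_{k=0}^{N-1}h_k\Big(\mathcal L_k+\int_{t_k}^{t_{k+1}}\Gamma_{\rm part}(s)\,ds\Big),
$$
and Assumptions 2.1 and 2.2 give (4). □
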